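# The Price of Validity: Sharp Volume Bounds at Gaussian Laws for Predictive Inference with Group Symmetries

Claude

*Autonomous unpublished manuscript*

## Abstract

The SymmPI method of Dobriban and Yu gives prediction regions that cover under every law invariant under a compact group. We determine how much volume this guarantee must cost at Gaussian laws. We allow any compact group acting linearly and any linear observation that hides $k$ dimensions. Expected volume is evaluated at a nondegenerate centered invariant Gaussian law, which the procedure may know. The cost is governed by an effective dimension $r$, which can be far smaller than the size of the orbit.

Fix $k$ and the level $\alpha$, and let $q$ be the upper $\alpha$-quantile of $\chi^2_k$. As $r\to\infty$, uniformly over groups and covariances, the least relative excess volume over the oracle is asymptotic to $q/(4r)$ if coverage is required only under centered invariant Gaussian laws. If coverage is required under all invariant laws, the excess grows by an explicit factor between one and a constant $\Lambda(k,\alpha)$, and SymmPI with a kriging score attains it. Student's interval and conformal prediction give the two extremes. For 95% intervals, $\Lambda\approx1.81$.

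For $k=1$ and $\alpha\le1/2$, we also determine the optimal length for every $r$, up to universal constants and a factor of two in the level. On hypercube networks with diffusion covariances, this reveals a transition beyond which every valid interval is longer than the oracle's by an unbounded factor.

## 1 Introduction

A prediction region should be both reliable and small. Conformal prediction secures reliability for exchangeable data (Vovk et al., 2005). Dobriban and Yu (2025) extended this guarantee to data whose law is invariant under a compact group, with an arbitrary part of the data observed. Their method, SymmPI, compares a score with its quantile over the orbit of the data. It applies to networks, rotationally invariant measurements and hierarchical samples.

Their coverage theorem leaves nothing to improve, since randomized SymmPI covers with probability exactly $1-\alpha$. On a network where the hidden node has an orbit of $N$ nodes and scores have no ties, the nonrandomized version over-covers by at most $1/N$.

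Much less is known about the size of the regions, and we know of no sharp lower bound for general groups. Does $N$ also measure efficiency? How much does a richer group help? How much would be gained by assuming a parametric model? We answer these questions for linear actions and linear observations, with volume evaluated at a Gaussian law. Our contributions are as follows.

1. We introduce an *effective dimension* $r$, the reciprocal of the mean squared canonical correlation between the prediction residual and its images under the group. On a vertex-transitive network with precision matrix $\Theta$, it equals $(\operatorname{tr}\Theta)^2/\operatorname{tr}(\Theta^2)$.

2. We find the exact leading term of the least excess volume among all valid regions, randomized or not. For fixed $k$ and $\alpha$, as $r\to\infty$, the relative excess is $(\lambda+o(1))q/(4r)$, where $\lambda$ is explicit and $1\le\lambda\le\Lambda(k,\alpha)$ (Theorem 4.2). Algorithm 1, an instance of SymmPI, attains it.

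3. We show that requiring coverage only under centered invariant Gaussian laws replaces $\lambda$ by one, for every group (Theorem 4.3). Thus, for 95% intervals and large $r$, even an assumption of normality removes at most about 45% of the excess length of Algorithm 1.

4. For one hidden coordinate and $\alpha\le1/2$, we give nonasymptotic upper and lower bounds that match up to universal constants and a factor of two in $\alpha$ (Theorem 4.5). They show that the price of validity can diverge while the over-coverage bound $1/N$ tends to zero.

> **Algorithm 1: SymmPI with the kriging score.**
> **Input:** a group $\mathcal G$ with Haar probability measure $U$, an invariant working covariance $\Sigma$, a level $\alpha$, and the observed data.
> For each completion $z$ of the observed data:
> 1. Let $s(z)$ be the squared Mahalanobis distance of the hidden part from its conditional mean under $\mathcal N(0,\Sigma)$.
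> 2. Let $t_z$ be the $(1-\alpha)$-quantile of $s(Gz)$, where $G\sim U$.
> 3. Keep $z$ if $s(z)<t_z$. If $s(z)=t_z$, keep it with the probability that makes the coverage on the orbit exactly $1-\alpha$.

Section 2 defines the problem, and Section 3 reviews earlier work. Section 4 states the results and applies them to the four settings of Dobriban and Yu. Section 5 discusses limitations, and Section 6 contains the proofs.

**Notation.** We write $f$ and $S$ for the density and survival function of $\chi^2_k$, and define $q$ by $S(q)=\alpha$. The standard normal distribution function is $\Phi$. The Euclidean, operator and Frobenius norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$. The positive constants $c,C,r_0$, and those in $O(\cdot)$ terms, depend only on $k$ and $\alpha$. In particular, they do not depend on the group, the covariance or the ambient dimension.

## 2 Preliminaries

### 2.1 Prediction Regions and Their Volume

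A compact group $\mathcal G$ acts continuously and linearly on $\mathbb R^d$, and $G\sim U$ is a Haar-distributed element. We observe a linear function of the data $Z\in\mathbb R^d$. Its kernel $E$ has dimension $k\ge1$, so the observation tells us that the data lie in the fiber $Z+E$.

A possibly randomized prediction region is described by a Borel function $\phi:\mathbb R^d\to[0,1]$. Here $\phi(z)$ is the probability of including $z$ when the fiber of $z$ is observed. The coverage under a law $Q$ is $\mathbb E_Q\phi(Z)$. The expected volume under a fixed invariant law $P$ is

$$\operatorname{Vol}(\phi)=\mathbb E_P\int_E\phi(Z+u)\,du.$$

Fix $\alpha\in(0,1)$. We call $\phi$ *valid* if its coverage is at least $1-\alpha$ under every invariant law. Invariant laws are exactly the mixtures of the laws of $Gz$, so validity is equivalent to

$$\int\phi(gz)\,dU(g)\ge1-\alpha\quad\text{for every }z.\tag{1}$$

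**Definition 2.1 (Optimal volumes).** Let $L_{\rm or}$, $L_{\rm Gau}$ and $L_{\rm inv}$ be the infima of $\operatorname{Vol}(\phi)$ over regions with coverage at least $1-\alpha$ under, respectively, $P$ alone, all centered invariant Gaussian laws, and all invariant laws.

In each case, $\phi$ may depend on $P$. Lower bounds on these quantities therefore also apply to procedures that learn a score from the data.

### 2.2 Effective Dimension

Let $P=\mathcal N(0,\Sigma)$ be invariant, with $\Sigma$ positive definite. Then $L_{\rm or}\le L_{\rm Gau}\le L_{\rm inv}$. The change of variables $z\mapsto\Sigma^{-1/2}z$ preserves the classes in Definition 2.1 and multiplies all volumes by the same constant. We may therefore assume that $P=\mathcal N(0,I)$ and that $\mathcal G$ acts by orthogonal matrices.

In these *standardized coordinates*, let $\Pi$ be the orthogonal projection onto $E$. The kriging score is $s(z)=|\Pi z|^2$, and the oracle region is $\{s\le q\}$.

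**Definition 2.2 (Effective dimension).** Let $\sigma_1(g),\dots,\sigma_k(g)\in[0,1]$ be the singular values of $\Pi g\Pi$ on $E$. They are the canonical correlations between $\Pi Z$ and $\Pi gZ$. Set

$$a_j=\mathbb E\,\frac1k\sum_{i=1}^k\sigma_i(G)^j,\qquad r=\frac1{a_2}.$$

The averaged projection $M=\mathbb E[G^\top\Pi G]$ is positive semidefinite and commutes with $\mathcal G$. Averaging over conjugation gives $\operatorname{tr}(\Pi M^j)=\operatorname{tr}M^{j+1}$ for $j\ge0$. Hence

$$\operatorname{tr}M=k,\qquad \operatorname{tr}M^2=\operatorname{tr}(\Pi M)=k/r,\qquad \|M\|\le\sqrt{k/r}.\tag{2}$$

In particular, $1\le r\le d/k$, even when the orbits are infinite.

### 2.3 Examples

We follow the four settings of Dobriban and Yu (2025).

- **Setting (a): Exchangeable data.** The symmetric group $\mathrm S_N$ permutes $N$ vectors in $\mathbb R^k$, and the last is hidden.
- **Setting (b): Network-structured data.** A group of graph automorphisms acts transitively on $N$ real-valued nodes, and node $o$ is hidden.
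- **Setting (c): Rotationally invariant data.** The group $\mathrm S_N\times\mathrm O(k)$ permutes and jointly rotates $N$ vectors in $\mathbb R^k$, and the last is hidden.
- **Setting (d): Two-layer hierarchical data.** The group permutes $K$ branches and the $m$ leaves within each, and one leaf is hidden.

## 3 Related Works

Most powerful tests conditional on an orbit go back to Lehmann and Stein (1949). Faulkenberry (1973) built prediction regions by conditioning on a sufficient statistic. Hoff (2023) showed that the predictive density is the optimal score for such regions, including conformal ones. Proposition 4.1 below is a version of these results, and we do not claim it as new. It identifies the best region but does not say how large that region is.

The closest work on size is by Burnaev and Vovk (2014). For independent observations from a Gaussian linear model, they find the limiting law of the differences between conformal and Bayesian interval endpoints. Lei et al. (2013) and Ohn (2026) study the volume of conformal density level sets for independent observations. For spatial data, Mao et al. (2024) develop conformal intervals, and Sen and Saha (2026) prove asymptotic oracle efficiency of a whitened interval.

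Under group symmetries, Shen and Yu (2026) obtain near-conditional coverage, with rates governed by an effective sample size. Bousias et al. (2026) shrink conformal sets by averaging a predictor over a group. Our concern is the least volume attainable by any method, with sharp constants that hold uniformly over compact linear groups.

Several ingredients are classical. Comparing procedures through a second-order term is in the spirit of Hodges and Lehmann (1970). The quantity $kr$ is a number of degrees of freedom in the sense of Satterthwaite (1946). The constant $\Lambda$ is the usual Gaussian variance ratio between a sample quantile and a sample mean, used as estimators of the scale of $\chi^2_k$. What is new is that it bounds the loss under every compact linear symmetry. Lemma 6.3 is a Khintchine inequality for Haar matrices, proved by the polar decomposition method of Marcus and Pisier (1981). The proof of Theorem 4.5 uses the identity between expected length and false coverage of Pratt (1961), together with a standard testing converse for list decoding.

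## 4 The Price of Validity under Group Symmetries

### 4.1 Constructing Optimal Prediction Regions

The first statement does not require Gaussianity.

**Proposition 4.1 (Optimal region).** *Let $P$ be invariant with a positive density $p$. Suppose that $w(z)=\int_Ep(z+u)\,du/p(z)$ is finite for all $z$. Then Algorithm 1, with $w$ in place of $s$, is valid and attains $L_{\rm inv}$. Moreover,*

$$L_{\rm inv}=\mathbb E\int_0^\infty\big(U\{g:w(gZ)>y\}-\alpha\big)_+dy,\qquad L_{\rm or}=\int_0^\infty\big(P\{w(Z)>y\}-\alpha\big)_+dy.\tag{3}$$

See Section 6.1 for the proof. For a Gaussian law, $w$ is an increasing function of $s$, so Algorithm 1 itself is optimal. It remains valid when the working model is wrong.

### 4.2 Theoretical Properties

From here on, unless stated otherwise, $P$ is a nondegenerate centered invariant Gaussian law.

#### 4.2.1 Sharp Excess Volume

Let $D=U\{g:s(gZ)>q\}-\alpha$ be the error in the oracle's miscoverage on the orbit of $Z$. Define

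$$\nu=\frac{2q^2f(q)^2}{k},\qquad \Lambda=\frac{\alpha(1-\alpha)}{\nu},\qquad \lambda=\frac{r\operatorname{Var}(D)}{\nu}.$$

**Theorem 4.2 (Price of distribution-free validity).** *We have*

$$1\le\lambda\le1+(\Lambda-1)\frac{a_4}{a_2}\le\Lambda.$$

*If $r\ge r_0$, then*

$$\frac{L_{\rm inv}}{L_{\rm or}}=1+\frac{\lambda q}{4r}+O(r^{-21/20}).$$

The proof is in Section 6.3. One might expect this cost to come from protection against unusual invariant laws. The next result shows that a fixed share of it is already forced by a single Gaussian alternative.

**Theorem 4.3 (Price of Gaussian validity).** *For every $r$, we have $L_{\rm Gau}/L_{\rm or}\ge1+c/r$. If $r\ge r_0$, then*

$$\frac{L_{\rm Gau}}{L_{\rm or}}=1+\frac{q}{4r}+O(r^{-21/20}).$$

*Each lower bound holds for every region that covers under just two laws, $\mathcal N(0,I)$ and $\mathcal N(0,I+\theta M)$ in standardized coordinates, for a suitable $\theta>0$.*

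See Section 6.4 for the proof. The upper bound comes from running Algorithm 1 with a larger group that preserves the same centered Gaussian laws. Dividing the two expansions gives the following limit on any improvement of SymmPI.

**Corollary 4.4 (Gain from assuming normality).** *If $r\ge r_0$, then*

$$\frac{L_{\rm inv}-L_{\rm or}}{L_{\rm Gau}-L_{\rm or}}=\lambda+O(r^{-1/20})\le\Lambda+O(r^{-1/20}).$$

For $k=1$, we have $\Lambda\approx1.56$ at $\alpha=0.1$ and $\Lambda\approx1.81$ at $\alpha=0.05$. To leading order, the best valid 95% interval exceeds the oracle length by a fraction between $0.96/r$ and $1.74/r$.

#### 4.2.2 Extension: Arbitrary Effective Dimension

When $r$ is small, the price can be unbounded. Let $k=1$, and let the unit vector $v$ span $E$ in standardized coordinates. Lengths are thus measured in conditional standard deviations. Define

$$\rho(g)=\langle v,gv\rangle,\qquad \mathrm d(g)=\min_\pm|v\pm gv|=\sqrt{2(1-|\rho(g)|)},\qquad \beta(\varepsilon)=U\{g:\mathrm d(g)\le\varepsilon\}.$$

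For $a\in(0,1]$, let

$$\Psi(a)=\sup_{\varepsilon>0:\ \beta(\varepsilon)\ge a}\frac{\sqrt{1+\log(\beta(\varepsilon)/a)}}{\varepsilon}\in(0,\infty].$$

**Theorem 4.5 (Optimal length in all regimes).** *If $k=1$ and $\alpha\le1/2$, then*

$$\tfrac34\,\Psi(2\alpha)\le L_{\rm inv}\le11\,\Psi(\alpha/2).$$

The proof is in Section 6.5. On a network, $(1-\rho(g)^2)^{-1/2}$ is the factor by which the conditional standard deviation at $o$ grows when the node $g(o)$ is hidden as well. This factor is of order $1/\mathrm d(g)$. So the oracle's length is set by leaving one node out, whereas a valid method pays for leaving out two.

### 4.3 Examples Revisited

#### Setting (a): Exchangeable data

- **Data, group, and action.** Let $P=\mathcal N(0,I_{kN})$ and $\mathcal G=\mathrm S_N$.
- **Properties of prediction sets.** Here $r=N$, and $D+\alpha$ is an average of $N$ independent Bernoulli variables. Hence $\lambda=\Lambda$, and Algorithm 1 is conformal prediction. If we enlarge the group to $\mathrm O(kN)$, then $r$ is still $N$, while Lemma 6.3 gives $\lambda=1+O(1/N)$. For $k=1$, Algorithm 1 is then Student's interval with known mean. Both bounds $1\le\lambda\le\Lambda$ are therefore sharp.

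#### Setting (b): Network-structured data

- **Data, group, and action.** Let $\Theta=\Sigma^{-1}$. Then $\rho(g)=\Theta_{o,g(o)}/\Theta_{oo}$, and
$$r=\frac{N\Theta_{oo}^2}{\sum_j\Theta_{oj}^2}=\frac{(\operatorname{tr}\Theta)^2}{\operatorname{tr}(\Theta^2)}.$$
- **Properties of prediction sets.** The stabilizer of $o$ has Haar measure $1/N$, and all covariances in the proof of Lemma 6.1 are nonnegative. Hence $\operatorname{Var}(D)\ge\alpha(1-\alpha)/N$. For $r\ge r_0$, Theorem 4.2 gives
$$\frac{\Lambda q}{4N}-O(r^{-21/20})\le\frac{L_{\rm inv}}{L_{\rm or}}-1\le\frac{\Lambda q}{4r}+O(r^{-21/20}).\tag{4}$$
- **A transition on the hypercube.** Take the graph $\{0,1\}^n$ with Laplacian $\mathcal L$, and let $\Sigma=e^{-t\mathcal L}$. Since $\Theta$ is a tensor power, $\rho=(-\tanh t)^j$ at Hamming distance $j$. Therefore
$$r=(1+1/\cosh2t)^n.$$
Put $t=\kappa\log n$ for a fixed $\kappa>0$, and fix $\alpha\le1/2$. If $\kappa<1/2$, then $r\to\infty$ and $L_{\rm inv}/L_{\rm or}\to1$. If $\kappa>1/2$, then $\mathrm d^2\asymp jn^{-2\kappa}$. All but a vanishing fraction of nodes have $j\ge n/4$, so Theorem 4.5 gives
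$$L_{\rm inv}/L_{\rm or}\asymp n^{\kappa-1/2}\to\infty.$$
The over-coverage bound of Dobriban and Yu is $2^{-n}$ in both regimes.

#### Setting (c): Rotationally invariant data

- **Data, group, and action.** Here $P$ may be any law as in Proposition 4.1 whose density is invariant under $\mathrm S_N\times\mathrm O(k)$.
- **Properties of prediction sets.** Joint rotations preserve $E$ and its Lebesgue measure, so they leave $w$ unchanged. By (3), $L_{\rm inv}$ is the same for $\mathrm S_N\times\mathrm O(k)$ as for $\mathrm S_N$. Rotational symmetry thus gives no reduction in the optimal expected volume. If $\alpha<1/N$, then (3) gives $L_{\rm inv}\ge(1/N-\alpha)\,\mathbb Ew(Z)=\infty$. This agrees with the rotation example of Dobriban and Yu, where the region is informative but is the complement of a strip.

#### Setting (d): Two-layer hierarchical data

- **Data, group, and action.** Let each leaf be the sum of a $\mathcal N(0,\tau^2)$ branch effect and independent $\mathcal N(0,1)$ noise, with $m\ge2$.
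- **Properties of prediction sets.** Two leaves in a branch have $|\rho|=\tau^2/(1+(m-1)\tau^2)\le1/(m-1)$, and leaves in different branches have $\rho=0$. Thus $K(m-1)\le r\le Km$. By (4), as $Km\to\infty$, the least relative excess length lies between $\Lambda q/(4Km)$ and $\Lambda q/(4K(m-1))$, up to a factor $1+o(1)$. This holds uniformly in the heterogeneity $\tau$.

## 5 Conclusion and Discussion

At Gaussian laws, the size of the orbit controls the over-coverage of SymmPI, while the effective dimension controls its volume. When $r$ is large, the choice of group and the assumption of normality can change the excess volume, at a given $r$, by at most a factor $\Lambda+o(1)$.

The results have three main limitations. The sharp constants concern Gaussian laws, linear actions and linear observations. The hidden dimension and the level are fixed in Theorems 4.2 and 4.3. Finally, the regions that attain the bounds use the true covariance as their working model. The lower bounds still apply when the covariance is learned, but we do not determine the additional cost of learning it.

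## 6 Proofs

### 6.1 Proof of Proposition 4.1

By Tonelli's theorem and a translation, $\operatorname{Vol}(\phi)=\mathbb E[\phi(Z)w(Z)]$. Invariance of $P$ then gives

$$\operatorname{Vol}(\phi)=\mathbb E\int_0^\infty\int\phi(gZ)\,1\{w(gZ)>y\}\,dU(g)\,dy.$$

By (1), the innermost integral is at least $(U\{g:w(gZ)>y\}-\alpha)_+$ for a valid region.

Let $\phi^*$ be the region of Algorithm 1 with score $w$. The threshold $t_z$ is constant on orbits. The function $\phi^*$ equals one below the threshold, equals zero above it, and has orbit average exactly $1-\alpha$. So $\phi^*$ is valid.

For $y\ge t_Z$, the innermost integral and its lower bound both vanish. For $y<t_Z$, both equal $U\{g:w(gZ)>y\}-\alpha$. This proves optimality and the first formula. The same argument, with $P$ in place of the orbit distribution, proves the second. ∎

### 6.2 Gaussian Lemmas

From now on we use standardized coordinates and write $s=s(Z)$. Then $w=\omega(s)$, where $\omega(x)=(2\pi)^{k/2}e^{x/2}$. Put $f_q=f(q)$ and $\omega_q=\omega(q)$. We will use

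$$\omega'=\omega/2,\qquad \omega_qf_q=\frac{kL_{\rm or}}{2q},\qquad \mathbb E[(s-k)1\{s>q\}]=2qf_q.\tag{5}$$

The second identity holds because $\mathbb E[\omega(s)1\{s\le x\}]$ is the volume of a ball of radius $\sqrt x$, which is proportional to $x^{k/2}$. The third follows from $(2xf(x))'=(k-x)f(x)$.

**Lemma 6.1 (Variance of orbit averages).** *Let $h$ be bounded and measurable, and put $\nu_h=\operatorname{Cov}(h(s),s)^2/(2k)$. Then*

$$\nu_ha_2\le\operatorname{Var}\Big(\int h(s(gZ))\,dU(g)\Big)\le\nu_ha_2+(\operatorname{Var}h(s)-\nu_h)\,a_4\le\frac{\operatorname{Var}h(s)}r.$$

*Proof.* By invariance, the variance equals $\int\operatorname{Cov}(h(s(Z)),h(s(gZ)))\,dU(g)$.

Fix $g$. After separate rotations of $\Pi Z$ and $\Pi gZ$, their coordinates form independent standard Gaussian pairs with correlations $\sigma_i=\sigma_i(g)$. Expand $\xi\mapsto h(|\xi|^2)$ in orthonormal Hermite polynomials, with coefficients $\hat h_{\mathbf n}$ for $\mathbf n\in\mathbb N^k$. Mehler's formula gives

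$$\operatorname{Cov}(h(s(Z)),h(s(gZ)))=\sum_{\mathbf n\ne0}\hat h_{\mathbf n}^2\prod_i\sigma_i^{n_i}.$$

All terms are nonnegative. The coefficients vanish unless every $n_i$ is even, and they are invariant under permutations of $\mathbf n$.

Write $|\mathbf n|=\sum_in_i$. The terms with $|\mathbf n|=2$ sum to $\nu_hk^{-1}\sum_i\sigma_i^2$. For $|\mathbf n|\ge4$, the weighted arithmetic–geometric mean inequality gives

$$\prod_i\sigma_i^{n_i}\le\sum_i\frac{n_i}{|\mathbf n|}\sigma_i^{|\mathbf n|}\le\sum_i\frac{n_i}{|\mathbf n|}\sigma_i^4.$$

By permutation symmetry, these terms sum to at most $(\operatorname{Var}h(s)-\nu_h)k^{-1}\sum_i\sigma_i^4$. Integrate over $g$ and use $a_4\le a_2$. ∎

Define $\widehat S(x)=U\{g:s(gZ)>x\}$ and $X(x)=\widehat S(x)-S(x)$. Then $\mathbb EX(x)=0$ and $X(q)=D$.

**Lemma 6.2 (Concentration on orbits).** *For $x\ge0$ and $0<t\le1$,*

$$P(|X(x)|>t)\le2e^{-ct^4\sqrt r}.$$

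*For $x\ge4k/\alpha^2$, we also have $P(\widehat S(x)>\alpha)\le e^{-cx\sqrt r}$.*

*Proof.* Let $h$ be $\ell$-Lipschitz and put $F(z)=\int h(|\Pi gz|)\,dU(g)$. By Cauchy–Schwarz and (2),

$$|F(z)-F(z')|\le\ell\big((z-z')^\top M(z-z')\big)^{1/2}\le\ell(k/r)^{1/4}|z-z'|.$$

A $B$-Lipschitz function of a standard Gaussian vector exceeds its mean by $t$ with probability at most $e^{-t^2/(2B^2)}$ (Boucheron et al., 2013, Theorem 5.6).

The density of $|\Pi Z|$ is bounded. We can therefore bracket the indicator of $(\sqrt x,\infty)$ between two ramps of slope $C/t$ whose means are within $t/2$ of $S(x)$. Applying the concentration inequality to the upper ramp and to the negative of the lower ramp proves the first claim.

For the second, take $h(y)=y$. The event $\widehat S(x)>\alpha$ implies $F(Z)\ge\alpha\sqrt x$, while $\mathbb EF(Z)\le\sqrt k\le\alpha\sqrt x/2$. ∎

### 6.3 Proof of Theorem 4.2

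For $h=1_{(q,\infty)}$, (5) gives $\nu_h=\nu$. Lemma 6.1 therefore proves the bounds on $\lambda$. It also gives $\mathbb ED^2\le1/r$.

Put $a(x)=|S(x)-\alpha|$. Substituting $y=\omega(x)$ in (3) and subtracting yields

$$L_{\rm inv}-L_{\rm or}=\int_0^\infty J(x)\,\omega'(x)\,dx,\qquad J(x)=\begin{cases}\mathbb E(X(x)-a(x))_+,&x>q,\\ \mathbb E(-X(x)-a(x))_+,&x<q.\end{cases}$$

For $x<q$, we used $(\widehat S-\alpha)_+=\widehat S-\alpha+(\alpha-\widehat S)_+$. Set $\delta=r^{-1/10}$ and $\eta=r^{-1/20}$.

**Away from $q$.** If $|x-q|\ge\delta$, then $a(x)\ge c\delta$. Lemma 6.2 gives $J(x)\le2e^{-cr^{1/10}}$, which we use for $x\le4k/\alpha^2$. For larger $x$, it gives $J(x)\omega'(x)\le Ce^{x/2-cx\sqrt r}$. When $r\ge r_0$, the total contribution is $O(e^{-cr^{1/10}})$.

**Near $q$.** Let $q<x\le q+\delta$, and write $R=X(x)-D$ and $a=a(x)$. Lemma 6.1 with $h=1_{(q,x]}$ gives $\mathbb ER^2\le a/r$. By subadditivity of the positive part,

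$$(D-(1+\eta)a)_+-(-R-\eta a)_+\le(X(x)-a)_+\le(D-(1-\eta)a)_++(R-\eta a)_+.$$

Since $(y-b)_+\le y^2/(4b)$ for $b>0$, each term containing $R$ has mean at most $1/(4\eta r)$. These terms contribute $O(\delta/(\eta r))=O(\eta/r)$ to the integral.

In the other terms, substitute $b=(1\pm\eta)a(x)$, so that $db=(1\pm\eta)f(x)\,dx$. With $b_1=(1\pm\eta)a(q+\delta)\ge c\delta$, we get

$$\int_q^{q+\delta}\mathbb E(D-(1\pm\eta)a(x))_+\,\omega'(x)\,dx=(1+O(\eta))\frac{\omega_q}{2f_q}\cdot\frac{\mathbb ED_+^2-\mathbb E(D-b_1)_+^2}{2}.$$

As $|D|\le1$, Lemma 6.2 shows that $\mathbb E(D-b_1)_+^2=O(e^{-cr^{1/10}})$. The interval $(q,q+\delta]$ thus contributes $\omega_q\mathbb ED_+^2/(4f_q)+O(\eta/r)$.

The same argument on $[q-\delta,q)$ applies with $-D$ in place of $D$. Adding the two contributions and using (5),

$$L_{\rm inv}-L_{\rm or}=\frac{\omega_q\operatorname{Var}(D)}{4f_q}+O(\eta/r)=L_{\rm or}\,\frac{\lambda q}{4r}+O(r^{-21/20}).\qquad∎$$

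### 6.4 Proof of Theorem 4.3

#### Lower bounds

Let $P_\theta=\mathcal N(0,I+\theta M)$, where $0<\theta\le\frac12\sqrt{r/k}$. This law is invariant because $M$ commutes with $\mathcal G$. Suppose that $\phi$ has coverage at least $1-\alpha$ under both $P$ and $P_\theta$. Put

$$\Delta=\phi(Z)-1\{s\le q\},\qquad \epsilon=r\big(\operatorname{Vol}(\phi)/L_{\rm or}-1\big).$$

We may assume $\epsilon\le q/4$, since otherwise both bounds hold. All expectations below are under $P$.

**Step 1: The region is close to the oracle.** The sign of $\Delta$ agrees with that of $s-q$, so

$$\operatorname{Vol}(\phi)-L_{\rm or}=\omega_q\,\mathbb E\Delta+\mathbb E\big[|\Delta|\,|\omega(s)-\omega_q|\big].\tag{6}$$

Coverage under $P$ gives $\mathbb E\Delta\ge0$, so both terms are nonnegative. Also $|\omega(s)-\omega_q|\ge c|s-q|$, and $P(|s-q|\le t)\le Ct$ for all $t>0$. Therefore $\mathbb E|\Delta|\le Ct+C\epsilon/(rt)$. Optimizing over $t$,

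$$0\le\mathbb E\Delta\le C\epsilon/r,\qquad \mathbb E|\Delta|\le C(\epsilon/r)^{1/2}.\tag{7}$$

**Step 2: Coverage under $P_\theta$ forces a correlation.** Let $\ell=dP_\theta/dP$ and $H=Z^\top MZ-k$, and put $x=\theta^2\operatorname{tr}M^2\le1/4$. Direct Gaussian calculations give

$$\mathbb E\ell^2=\det(I-\theta^2M^2)^{-1/2}=1+x/2+O(x^2),\qquad \mathbb EH^2=2\operatorname{tr}M^2,\qquad \mathbb E[\ell H]=\theta\operatorname{tr}M^2.$$

Expanding the square shows that

$$\ell=1+\tfrac\theta2H+R,\qquad (\mathbb ER^2)^{1/2}\le Cx\le C\theta^2/r.\tag{8}$$

The same expansion applies to the law of $\Pi Z$, with $B=\Pi M\Pi$ in place of $M$ and $\operatorname{tr}B$ in place of $k$. By (2), $\operatorname{tr}B=k/r$ and $\operatorname{tr}B^2\le k^2/r^2$. Rotational symmetry within $E$ and (5) give

$$P_\theta(s\le q)=1-\alpha+\frac\theta2\cdot\frac{\operatorname{tr}B}k\,\mathbb E[(s-k)1\{s\le q\}]+O(\theta^2/r^2)=1-\alpha-\frac{\theta qf_q}r+O(\theta^2/r^2).$$

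Coverage under $P_\theta$ therefore implies $\mathbb E[\ell\Delta]\ge\theta qf_q/r-C\theta^2/r^2$. Insert (8), and use (7) together with $|\mathbb E[R\Delta]|\le(\mathbb ER^2\,\mathbb E|\Delta|)^{1/2}$. This gives

$$\mathbb E[H\Delta]\ge\frac{2qf_q}r-C\Big(\frac\theta{r^2}+\frac\epsilon{\theta r}+\frac{\theta\epsilon^{1/4}}{r^{5/4}}\Big).$$

**Step 3: The correlation is with an observed variable.** Let $\Pi^\perp=I-\Pi$ and $H_1=\mathbb E[H\mid\Pi^\perp Z]$. Then $H_1$ and $H-H_1$ are centered Gaussian quadratic forms, with matrices $\Pi^\perp M\Pi^\perp$ and $\Pi M+\Pi^\perp M\Pi$.

The first matrix has squared Frobenius norm at most $k/r$. The second has squared Frobenius norm at most

$$2\operatorname{tr}(\Pi M^2)=2\operatorname{tr}M^3\le2(k/r)^{3/2}.$$

After diagonalization, a centered Gaussian quadratic form is a weighted sum of independent centered $\chi_1^2$ variables. Its $L^4$ norm is thus at most a universal multiple of the Frobenius norm of its matrix. Consequently,

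$$\mathbb EH_1^2\le2k/r,\qquad \mathbb E|H_1|^3\le Cr^{-3/2},\qquad |\mathbb E[(H-H_1)\Delta]|\le Cr^{-3/4}(\mathbb E|\Delta|)^{3/4}.$$

Combining this with Step 2 and (7),

$$\mathbb E[H_1\Delta]\ge\frac{2qf_q}r-C\Big(\frac\theta{r^2}+\frac\epsilon{\theta r}+\frac{\theta\epsilon^{1/4}}{r^{5/4}}+\frac{\epsilon^{3/8}}{r^{9/8}}\Big).\tag{9}$$

**Step 4: The correlation costs volume.** We have $\Delta\in[0,1]$ when $s>q$ and $\Delta\in[-1,0]$ otherwise. Hence, for any real $y$,

$$\Delta\,(\omega(s)-\omega_q-y)\ge-\big(|y|-|\omega(s)-\omega_q|\big)_+1\{(s-q)y\ge0\}.$$

Let $-\gamma(y)$ be the mean of the right side. The density of $\omega(s)$ is smooth near $\omega_q$, where its value is $2f_q/\omega_q$. Also $\gamma(y)\le|y|$. It follows that

$$\gamma(y)\le f_qy^2/\omega_q+C|y|^3\quad\text{for all }y.$$

Take $y=bH_1$ with $b>0$, and note that $H_1$ is independent of $s$. From (6) and $\mathbb E\Delta\ge0$,

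$$\operatorname{Vol}(\phi)-L_{\rm or}\ge b\,\mathbb E[H_1\Delta]-\frac{2kf_qb^2}{\omega_qr}-\frac{Cb^3}{r^{3/2}}.\tag{10}$$

For $r\ge r_0$, choose $\theta=r^{1/8}$ and $b=q\omega_q/(2k)$. The error in (9) is then $O(r^{-9/8})$. By (10) and (5),

$$\operatorname{Vol}(\phi)-L_{\rm or}\ge\frac{q^2\omega_qf_q}{2kr}-O(r^{-9/8})=L_{\rm or}\frac q{4r}-O(r^{-9/8}).$$

For arbitrary $r\ge1$, first choose a small constant $\theta$, and then a small constant $\epsilon_0>0$. Do so in such a way that (9) gives $\mathbb E[H_1\Delta]\ge qf_q/r$ whenever $\epsilon\le\epsilon_0$. In that case, (10) with a small constant $b$ gives $\operatorname{Vol}(\phi)-L_{\rm or}\ge c/r$. If instead $\epsilon>\epsilon_0$, the bound is immediate.

#### Upper bound

Let $\mathcal A$ be the linear span of the matrices in $\mathcal G$. It contains $I$ and is closed under products and transposition. Define the compact group $\widehat{\mathcal G}=\mathcal A\cap\mathrm O(d)$, which contains $\mathcal G$.

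The sets $\mathcal G$, $\widehat{\mathcal G}$ and $\mathcal A$ commute with the same matrices. This has two consequences. First, every centered $\mathcal G$-invariant Gaussian law is $\widehat{\mathcal G}$-invariant. Second, $M$ is the orthogonal projection of $\Pi$ onto the space of commuting matrices, so both groups have the same $M$ and $r$.

**Lemma 6.3 (Fourth moments).** *If $\Gamma$ is Haar-distributed on $\widehat{\mathcal G}$, then for all $u,u'\in\mathbb R^d$,*

$$\mathbb E\langle u,\Gamma u'\rangle^4\le27\,(\mathbb E\langle u,\Gamma u'\rangle^2)^2.$$

*Consequently, $a_4\le27k/r^2$ for $\widehat{\mathcal G}$.*

*Proof.* Let $W_0$ be a standard Gaussian element of $\mathcal A$ for the Frobenius inner product. Its law is invariant under transposition and under multiplication by $\widehat{\mathcal G}$ on either side. It is almost surely invertible, because the determinant is a nonzero polynomial on $\mathcal A$.

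The matrix $T=\mathbb EW_0^\top W_0=\mathbb EW_0W_0^\top$ is therefore positive definite, belongs to $\mathcal A$, and commutes with $\mathcal A$. Put $W=W_0T^{-1/2}$, and write $W=\sum_i\xi_iB_i$ with independent standard normal $\xi_i$. Then $\sum_iB_i^\top B_i=\sum_iB_iB_i^\top=I$.

For a unit vector $x$, Wick's formula and Cauchy–Schwarz give

$$\mathbb E\langle x,(W^\top W)^2x\rangle=2+\sum_{i,j}\langle B_j^\top B_ix,B_i^\top B_jx\rangle\le2+\sum_{i,j}|B_i^\top B_jx|^2=3.$$

Consider the polar decomposition $W=\Gamma Y$, where $Y=(W^\top W)^{1/2}\in\mathcal A$. By left invariance, $\Gamma$ is Haar-distributed on $\widehat{\mathcal G}$ and independent of $Y$.

We have $\mathbb EY^2=I$ and $\mathbb EY^4\preceq3I$. Apply Hölder's inequality to the expected spectral measure of $Y$ at $x$, obtaining

$$1\le\langle x,\mathbb EY\,x\rangle^{2/3}\,3^{1/3}.$$

Thus $A=\mathbb EY\in\mathcal A$ satisfies $A\succeq3^{-1/2}I$.

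The variable $\zeta=\langle u,WA^{-1}u'\rangle$ is centered Gaussian, and $\mathbb E[\zeta\mid\Gamma]=\langle u,\Gamma u'\rangle$. The positive semidefinite matrix $M_u=\mathbb E[\Gamma^\top uu^\top\Gamma]$ commutes with $\mathcal A$. Therefore

$$\mathbb E\zeta^2=\langle u',A^{-1}\mathbb E[YM_uY]A^{-1}u'\rangle=\langle u',M_uA^{-2}u'\rangle\le3\langle u',M_uu'\rangle=3\,\mathbb E\langle u,\Gamma u'\rangle^2.$$

Jensen's inequality and $\mathbb E\zeta^4=3(\mathbb E\zeta^2)^2$ prove the first claim.

Apply it to the $k^2$ entries of $\Pi\Gamma\Pi$ in an orthonormal basis of $E$. Minkowski's inequality gives

$$ka_4\le\mathbb E\|\Pi\Gamma\Pi\|_F^4\le27(\mathbb E\|\Pi\Gamma\Pi\|_F^2)^2=27k^2/r^2.\qquad∎$$

Now run Algorithm 1 with $\widehat{\mathcal G}$. The region covers under every centered $\mathcal G$-invariant Gaussian law. By Lemma 6.3 and Theorem 4.2, it has $\lambda=1+O(1/r)$. Its volume is therefore $L_{\rm or}(1+q/(4r)+O(r^{-21/20}))$. This completes the proof of Theorem 4.3. ∎

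### 6.5 Proof of Theorem 4.5

#### Lower bound

Let $\phi$ be valid, and define $\pi(\mu)=1-\mathbb E\phi(Z+\mu)$ for $\mu\in\mathbb R^d$. Then

$$\operatorname{Vol}(\phi)=\int_{\mathbb R}(1-\pi(tv))\,dt.$$

Apply (1) at $Z+tv$ and take expectations. Since $gZ$ has the law of $Z$,

$$\int\pi(tgv)\,dU(g)\le\alpha\quad\text{for all }t\in\mathbb R.\tag{11}$$

Let $T_b(x)=\Phi(\Phi^{-1}(x)+b)$. For $b\ge0$, this function is increasing and concave on $[0,1]$. The Neyman–Pearson lemma for Gaussian shifts gives $\pi(\mu)\le T_b(\pi(\mu'))$ whenever $|\mu-\mu'|\le b$.

Fix $\varepsilon>0$ with $\beta=\beta(\varepsilon)\ge2\alpha$. If $\mathrm d(g)\le\varepsilon$ and $t\ge0$, then the points $\pm tgv$ lie within $t\varepsilon$ of the points $\pm tv$, in one of the two orders. Hence

$$\pi(tv)+\pi(-tv)\le T_{t\varepsilon}(\pi(tgv))+T_{t\varepsilon}(\pi(-tgv)).$$

Average over these $g$. By Jensen's inequality and (11), the average of the right side is at most $2T_{t\varepsilon}(\alpha/\beta)$. With $z_0=\Phi^{-1}(1-\alpha/\beta)\ge0$, we obtain

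$$\operatorname{Vol}(\phi)\ge2\int_0^\infty\Phi(z_0-t\varepsilon)\,dt\ge\frac2\varepsilon\Big(\frac1{\sqrt{2\pi}}+\frac{z_0}2\Big)\ge\frac34\cdot\frac{1+z_0}\varepsilon.$$

For a standard normal $\xi$, Jensen's inequality gives

$$\alpha/\beta=1-\Phi(z_0)=\tfrac12e^{-z_0^2/2}\,\mathbb Ee^{-z_0|\xi|}\ge\tfrac12e^{-z_0^2/2-z_0}.$$

Thus $1+\log(\beta/(2\alpha))\le(1+z_0)^2$. Taking the supremum over $\varepsilon$ proves the lower bound.

#### Upper bound

Put $a=\alpha/2$ and $\Psi=\Psi(a)$, and assume $\Psi<\infty$. The definition of $\Psi$ implies

$$U\{g:\mathrm d(g)<1/\Psi\}\le a,\qquad \beta(\varepsilon)\le ae^{\Psi^2\varepsilon^2}\quad\text{for all }\varepsilon>0.\tag{12}$$

Let $z=\Pi^\perp Z+tv$. The variable $\langle v,gz\rangle$ is normal with mean $t\rho(g)$ and variance $1-\rho(g)^2$. For $\mathrm d(g)>0$, it follows that

$$P(|\langle v,gz\rangle|\ge|t|)\le\exp\Big(-\frac{t^2(1-|\rho(g)|)}{2(1+|\rho(g)|)}\Big)\le e^{-t^2\mathrm d(g)^2/8}.$$

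Algorithm 1 can keep $z$ only if $U\{g:|\langle v,gz\rangle|\ge|t|\}\ge\alpha$. By (12), elements with $\mathrm d(g)\ge1/\Psi$ must then supply mass at least $a$. For $|t|\ge4\Psi$, Markov's inequality and (12) give

$$\mathbb E\phi^*(z)\le\frac1a\int_{\mathrm d(g)\ge1/\Psi}e^{-t^2\mathrm d(g)^2/8}\,dU(g)\le\int_{1/\Psi}^\infty\frac{t^2\varepsilon}4\,e^{-t^2\varepsilon^2/8+\Psi^2\varepsilon^2}\,d\varepsilon\le2e^{-t^2/(16\Psi^2)}.$$

For $|t|<4\Psi$, use $\phi^*\le1$. Integrating over $t$,

$$L_{\rm inv}\le8\Psi+16\Psi\int_1^\infty e^{-u^2}\,du\le11\Psi.\qquad∎$$
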